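# ON ARBITRARILY SLOW UNIFORM WELL-POSEDNESS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of convex 1-Lipschitz functionals over closed convex subsets of the unit ball of a reflexive Banach space is considered, together with methods that return an admissible, almost optimal point. If a continuous convex Tykhonov stabilizer is uniformly stable, then the space also has a Hölder stable one. It is shown that no such improvement holds for general methods. For every prescribed rate, a separable reflexive space is constructed in which a uniformly stable method exists, but no method is stable at a better rate. In one of these spaces the best modulus of stability lies between two negative powers of the logarithm. There are also reflexive spaces in which stability is attainable up to a prescribed small accuracy, but not up to every accuracy.

**Key words:** convex minimization, Hadamard well-posedness, stabilizers, selectors, reflexive spaces.

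## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space with closed unit ball $U$, and let $\mathcal K$ be the family of nonempty closed convex subsets of $U$, with the Hausdorff distance $H$. We study the problem

$$\min_x\{f(x)\mid x\in K\}=f^*, \tag{1}$$

where $K\in\mathcal K$ and $f$ is convex and 1-Lipschitz on $U$. Its distance from a perturbed problem of the same class,

$$\min_x\{g(x)\mid x\in L\}=g^*, \tag{2}$$

is $\Delta=\sup_U|f-g|+H(K,L)$.

Lepp [1] raised the question of when such problems have to be regularized. Under convergence assumptions on the data, he obtained convergence of optimal values and weak convergence of a subsequence of solutions with no stabilizer. We ask for norm stability, with an error estimate common to all problems. Exact solutions jump even for $X=\mathbb R$, so a tolerance $\alpha>0$ is fixed. One then looks for a point $x\in K$ with $f(x)\le f^*+\alpha$ that depends uniformly continuously on $(f,K)$. Which error estimates are possible?

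Continuity at an individual problem was studied in [2, 3]. The usual source of uniform estimates is a uniformly convex stabilizer. Such a functional, bounded on bounded sets, exists exactly in superreflexive spaces [4, 5]. By Pisier's theorem [6] these spaces have a norm with modulus of convexity of power type, and this gives a Hölder estimate. Thus for Tykhonov's method, uniform stability can always be improved to Hölder stability by changing the stabilizer. For $f=0$ our question becomes that of selecting a point from a convex set, for which see [7, 8].

We shall prove that the improvement fails for general methods. Given any rate $\psi(\delta)\to0$, there is a separable reflexive space in which (1) can be solved in a uniformly stable way, although every method returning admissible points has modulus of continuity at least $\psi$ near zero. For slowly varying $\psi$ we also get an upper bound by a power of $\psi$. In particular, logarithmic stability, familiar from severely ill-posed equations, can be caused by the geometry of the space alone.

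Section 2 derives stable methods from an inequality for random pairs. Sections 3 and 4 construct finite dimensional spaces in which this inequality holds down to a threshold, below which every method is unstable. The theorems are proved in Section 5.

## 2. STABLE SELECTION OF ALMOST OPTIMAL POINTS

Put $A_\alpha(f,K)=\{x\in K\mid f(x)\le f^*+\alpha\}$.

**Definition 1.** *A method with tolerance $\alpha$ is any map $R$ with $R(f,K)\in A_\alpha(f,K)$. A selector is any map $s:\mathcal K\to X$ with $s(K)\in K$. Their moduli are*

$$\omega_R(\delta)=\sup_{\Delta\le\delta}\|R(f,K)-R(g,L)\|,\qquad \omega_s(\delta)=\sup_{H(K,L)\le\delta}\|s(K)-s(L)\|.$$

*A method or a selector is uniformly stable if its modulus tends to zero with $\delta$.*

The first estimate is of a known type [9].

**Proposition 1.** $H(A_\alpha(f,K),A_\alpha(g,L))\le(1+4/\alpha)\Delta$.

*Proof.* Clearly $|f^*-g^*|\le\Delta$. Let $x\in A_\alpha(f,K)$, and let $y$ be a nearest point of $L$. Then $g(y)\le g^*+\alpha+2\Delta$. Move $y$ towards a solution of (2) by the fraction $2\Delta/(\alpha+2\Delta)$ of the way. The new point lies in $A_\alpha(g,L)$, within $4\Delta/\alpha$ of $y$. The same argument applies with the problems interchanged. ∎

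**Remark 1.** A selector $s$ gives the method $R=s\circ A_\alpha$, with $\omega_R(\delta)\le\omega_s((1+4/\alpha)\delta)$. A method $R$ gives the selector $s=R(0,\cdot)$, with $\omega_s\le\omega_R$. It is therefore enough to study selectors.

Next we make precise what was said about stabilizers.

**Proposition 2.** *Let $\Omega:X\to\mathbb R$ be convex and continuous, with bounded level sets. Suppose that it has a unique minimum point on every segment, and that this point depends uniformly continuously on the ends when they range over a bounded set. Then, for a suitable equivalent norm, the point of least norm is a Hölder continuous selector.*

*Proof.* The set $D=\{\Omega\le\Omega(0)+1\}$ is a bounded closed convex neighbourhood of $0$. Fix $\varepsilon>0$. Suppose that for arbitrarily small $t$ there are $y,z\in D$ with $\|y-z\|\ge\varepsilon$ whose midpoint is within $t$ of $\partial D$. A supporting functional $x^*$ of norm one then satisfies $x^*(y),x^*(z)\ge\sup_Dx^*-2t$.

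Take $v$ with $x^*(v)=\sqrt t$ and $\|v\|\le2\sqrt t$. The minimum point $(1-\lambda)z+\lambda(y+v)$ on $[z,y+v]$ lies in $D$, so $\lambda\le2\sqrt t$. Likewise, the minimum point on $[z+v,y]$ is within $O(\sqrt t)$ of $y$. This contradicts uniform continuity. Hence $D\cap(-D)$ is the ball of an equivalent uniformly convex norm.

By [6], such a space has an equivalent norm satisfying

$$|(x+y)/2|^r+c|x-y|^r\le(|x|^r+|y|^r)/2$$

for some $r\ge2$ and $c>0$. Its point of least norm obeys $2c|y-s(K)|^r\le|y|^r-|s(K)|^r$ for $y\in K$. Taking $y$ nearest to $s(L)$ gives $\omega_s(\delta)=O(\delta^{1/r})$. ∎

From now on $p=10$, and $C$ denotes absolute constants which may change from line to line. All random vectors take finitely many values. A pair $(Z,Z')$ is *exchangeable* if it has the same law as $(Z',Z)$. Its *drift* is $\widehat Z=Z-\mathbf E(Z'\mid Z)$.

**Definition 2.** *A space satisfies condition $\mathbf D(\eta,M)$ if for every exchangeable pair in it*

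$$\mathbf E\|Z-Z'\|^p\le\eta\,\mathbf E\|Z\|^p+M\,\mathbf E\|\widehat Z\|^p .$$

**Remark 2.** The condition is a weak relative of Ball's Markov cotype [10]. It passes to $\ell_p$-sums with the same constants. Indeed, the drift of a coordinate is a conditional expectation of that coordinate of the drift, and Jensen's inequality applies.

**Proposition 3.** *Let $X$ be reflexive.*

1) *If $\mathbf D(\eta,M)$ holds with $0<\eta\le1\le M$, then some selector satisfies $\omega_s(2^{-p-1}\eta/M)\le10\eta^{1/p}$.*

2) *If $\mathbf D(2^{-j},M_j)$ holds with $M_j\ge1$ for every $j\ge1$, then some selector satisfies, for all $j$ and $\delta$,*

$$\omega_s(\delta)\le40\cdot2^{-j/p}+\delta\prod_{i\le j}(C4^iM_i). \tag{3}$$

*Proof.* 1) Put $M'=2^{p-2}M$. Given an exchangeable pair in $U$, assign to each value $x$ of $Z$ a functional $Tx$ of norm $M'$ that norms the drift at $x$. Since $\|\widehat Z\|\le2$,

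$$\mathbf E\langle TZ-TZ',Z-Z'\rangle=2M'\,\mathbf E\|\widehat Z\|\ge\mathbf E\|Z-Z'\|^p-\eta .$$

For a finite set $F\subset U$, the minimax theorem gives one $T$ that serves all symmetric laws on $F\times F$. By weak* compactness there is then $T:U\to X^*$ with

$$\|Tx\|\le M',\qquad\langle Tx-Ty,x-y\rangle\ge\|x-y\|^p-\eta\quad(x,y\in U). \tag{4}$$

We now use the argument of Debrunner and Flor [11]. If $x=\sum\lambda_iy_i$ is a convex combination of points of $K$, then

$$\sum_i\lambda_i\langle Ty_i,x-y_i\rangle=-\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle Ty_i-Ty_j,y_i-y_j\rangle\le\eta/2 .$$

By the minimax theorem and weak compactness of $K$, there is $x_K\in K$ with $\langle Ty,x_K-y\rangle\le\eta/2$ for all $y\in K$.

Let $H(K,L)\le\delta=2^{-p-1}\eta/M$. Choose $y\in K$ within $\delta$ of $(2x_K+x_L)/3$, and $y'\in L$ within $\delta$ of $(x_K+2x_L)/3$. Adding the inequalities for $y$ and $y'$ gives

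$$\langle Ty-Ty',(x_K-x_L)/3\rangle\le\eta+2M'\delta .$$

Since $y-y'$ is within $2\delta$ of $(x_K-x_L)/3$, (4) yields $\|y-y'\|^p\le2\eta+6M'\delta\le3\eta$. Hence $\|x_K-x_L\|\le\varepsilon:=10\eta^{1/p}$.

2) Keep this notation and put

$$g_K(x)=\sup_{L\in\mathcal K}\big(\|x-x_L\|-2H(K,L)/\delta\big).$$

This function is convex and 1-Lipschitz in $x$, and $2/\delta$-Lipschitz in $K$. Moreover, $\|x-x_K\|\le g_K(x)\le\|x-x_K\|+\varepsilon$. So $\Phi(K)=A_\varepsilon(g_K,K)$ is a closed convex subset of $K$ of diameter at most $4\varepsilon$. By Proposition 1, $\Phi$ has Lipschitz constant at most $(1+4/\varepsilon)(1+2/\delta)\le CM/\eta^2$.

Let $\Phi_j$ be this map for $\eta=2^{-j}$. The sets $\Phi_j\circ\dots\circ\Phi_1(K)$ decrease to a single point $s(K)$. Comparing the $j$th sets for $K$ and $L$ proves (3). ∎

## 3. A MONOTONE FORM ON FINITE SEQUENCES

**Definition 3.** *A monotone form with defect $\theta$ for a norm is a function $b(x,z)$, linear in $z$, such that*

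$$|b(x,z)|\le C\|x\|^{p-1}\|z\|,$$
$$b(x,x-y)+b(y,y-x)\ge\|x-y\|^p-\theta(\|x\|^p+\|y\|^p).$$

On $\mathbb R$ the form $2^{p-2}x^{p-1}z$ has defect $0$. By Hölder's inequality, forms can be added over weighted $\ell_p$-sums without changing $C$ or $\theta$.

For a finite real sequence $\mu$ and an interval $I$ of indices, write $\mu(I)=\sum_{i\in I}\mu_i$. Put

$$v_r(\mu)=\max\sum_I(|\mu(I)|-r)_+,\qquad[\mu]^p=p(p-1)\int_0^\infty v_r(\mu)\,r^{p-2}\,dr,$$

where the maximum is over families of disjoint intervals. The function $[\,\cdot\,]^p$ is convex, even and $p$-homogeneous, so $[\,\cdot\,]$ is a norm. It is a version of the interpolation norm of Pisier and Xu [12]. It does not change when zeros are inserted, and

$$\max_I|\mu(I)|\le[\mu]\le\sum_i|\mu_i|,\qquad[\mu]^p\ge\sum_t[\mu1_{I_t}]^p\ \text{ for disjoint intervals }I_t. \tag{5}$$

**Proposition 4.** *On sequences of every length, the norm $[\,\cdot\,]$ has a monotone form $\beta$ with defect $0$ and an absolute constant $C$. The value of $\beta$ does not change when a zero is inserted at the same place in both arguments.*

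The construction is modelled on the vector stop and Prandtl–Ishlinskii operators of hysteresis theory [13].

*Proof.* Identify a sequence $\mu$ of length $l$ with the function $x$ on $[0,l]$ that linearly interpolates its partial sums, with $x(0)=0$. Let $n_r(x)$ be the largest number of nonoverlapping intervals over which the increment of $x$ has modulus at least $r$. Then

$$r\,n_{2r}(x)\le v_r(\mu)\le\int_r^\infty n_t(x)\,dt .$$

For the left inequality, note that $\sum(|x(t_i)-x(t_{i-1})|-r)_+$ is convex in the ordered points $t_i$ as long as each stays in a given unit segment. Its maximum is therefore attained at integers. Consequently $[\mu]^p$ is equivalent, with absolute constants, to

$$\mathcal N(x)=\int_0^\infty n_r(x)\,r^{p-1}\,dr .$$

Let $x^r$ interpolate $x$ linearly at the successive times when $x$ has moved by $r$, and be constant after the last of them. Then

$$x^r(0)=0,\qquad\|x-x^r\|_\infty\le2r,\qquad\operatorname{Var}x^r\le r\,n_r(x).$$

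*Step 1. An auxiliary equation.* In the Hilbert space with norm $|u|^2=\sum_{j\ge0}4^{-j}u_j^2$, consider

$$u_j'=x'-16^{-j}\gamma(|u|)\,u_j,\qquad u(0)=0,\qquad\gamma(t)=\frac{(t-1)_+}{2-t}.$$

The right side is Lipschitz in $u$ on every ball about $0$ of radius less than $2$. Put $d\lambda=\gamma(|u|)\,dt$ and $\xi_j=x-u_j$. Then $d\xi_j=16^{-j}(x-\xi_j)\,d\lambda$, so $|\xi_j|\le\|x\|_\infty$ and $|u_j|\le2\|x\|_\infty$.

Choose $j_0$ so that the indices $j>j_0$ contribute at most $1/2$ to $|u|^2$. For $|u|\ge1$ we have $(|u|^2)'\le C|x'|-16^{-j_0}\gamma(|u|)$, which is negative when $|u|$ is near $2$. Hence the solution exists on $[0,l]$, depends continuously on $x$, and satisfies $|u_j|\le2^{j+1}$.

We estimate $\Lambda=\lambda([0,l])$. Let $r=r_j=2^{j/2-4}$. With $\lambda$ fixed, the equation for $u_j$ is linear. Write $u_j=a+a'$, where $a$ and $a'$ are its solutions for the inputs $x^r$ and $x-x^r$. As above, $|a'|\le4r$. Integrating the equation for $|a|$ gives $\int|a|\,d\lambda\le16^jr\,n_r(x)$. Separating the cases $|u_j|\le8r$ and $|u_j|>8r$, we get $u_j^2\le64r^2+2^{j+2}|a|$. Since $|u|\ge1$ wherever $\lambda$ increases,

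$$\Lambda\le\int|u|^2d\lambda\le\frac\Lambda2+4\sum_j8^jr_jn_{r_j}(x),\qquad\text{so}\qquad\Lambda\le\sum_j16^jn_{r_j}(x). \tag{6}$$

Define the absolutely convergent sum

$$F(x,z)=\sum_j4^j\int z\,d\xi_j=\sum_j4^{-j}\int z\,u_j\,d\lambda .$$

*Step 2. The upper estimate.* Put $m(r)=n_r(x)+n_r(z)$. For $r=r_j$ write

$$\int z\,d\xi_j=\int(z-z^r)\,d\xi_j+\int z^r\,d(\xi_j-x^r)+Y_r,\qquad Y_r=\int z^r\,dx^r .$$

The first term has modulus at most $4r_j8^{-j}\Lambda$. After integration by parts, the second has modulus at most $C4^jn_{r_j}(z)$. The same two estimates give $|Y_r-Y_{2r}|\le24r^2m(r)$ for every $r$, and $Y_r=0$ for large $r$. Together with (6) this yields

$$|F(x,z)|\le C\sum_{i,j\ge0}4^i16^j\,m(2^ir_j). \tag{7}$$

*Step 3. The lower estimate.* Let $\tilde u,\tilde\xi,\tilde\lambda$ correspond to a second input $y$. Put

$$z=x-y,\qquad\sigma=u-\tilde u,\qquad\zeta_j=\xi_j-\tilde\xi_j,\qquad\tau=\lambda+\tilde\lambda .$$

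Then $z=\sigma_j+\zeta_j$ and $\int\zeta_j\,d\zeta_j\ge0$. Since $\gamma$ is nondecreasing,

$$F(x,z)-F(y,z)\ge\int\big\langle\sigma,\gamma(|u|)u-\gamma(|\tilde u|)\tilde u\big\rangle\,dt\ge\frac12\int|\sigma|^2d\tau. \tag{8}$$

We claim that if $\int_I|\sigma|^2d\tau\le1$ on an interval $I$, then the increment of $z$ over $I$ has modulus less than an absolute constant $C_0$. The proof is a chaining argument of Campanato type.

We have $|\sigma_0|\le4$ and $|d\zeta_j|\le2\cdot8^{-j}d\tau$. Hence $z$ oscillates by at most $12$ on any interval of $\tau$-measure at most $2$. Now let $I'\subset I$ be an interval of $\tau$-measure $t\ge1$. Choose $j$ with $t^{3/8}\le2^j<2t^{3/8}$, and let $c$ be a value of $\zeta_j$ on $I'$. Then

$$\frac1t\int_{I'}|z-c|\,d\tau\le2^jt^{-1/2}+2\cdot8^{-j}t\le4t^{-1/8}.$$

So the $\tau$-means of $z$ over $I'$ and over either $\tau$-half of $I'$ differ by at most $12t^{-1/8}$. Halve $I$ repeatedly towards one of its ends until the measure is at most $2$. The differences of means are bounded by a geometric series. Doing this for both ends proves the claim.

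By (8) and the claim,

$$F(x,z)-F(y,z)\ge\tfrac12\,n_{C_0}(z). \tag{9}$$

*Step 4. Summation over scales.* For functions on $[0,l]$ put

$$\beta_l(x,z)=\int_0^\infty F(x/h,z/h)\,h^{p-1}\,dh .$$

The series $\sum4^i16^j(2^ir_j)^{-10}$ converges, so (7) gives $|\beta_l(x,z)|\le C(\mathcal N(x)+\mathcal N(z))$. The function $\beta_l$ is linear in $z$ and positively homogeneous of degree $p-1$ in $x$. This gives the upper bound in Definition 3. By (9),

$$\beta_l(x,x-y)+\beta_l(y,y-x)\ge\tfrac12C_0^{-p}\mathcal N(x-y).$$

After multiplication by an absolute constant, $\beta_l$ has defect $0$.

Invariance is obtained as for spreading models [14]. Let $e_i$ be the unit vectors. For $\mu,\nu$ of length $n$, put

$$\beta(\mu,\nu)=\lim_{i_1}\cdots\lim_{i_n}\lim_l\ \beta_l\Big(\sum_t\mu_te_{i_t},\sum_t\nu_te_{i_t}\Big),$$

with all limits along one free ultrafilter on the integers. Linearity and both inequalities pass to the limit. An index at which both sequences vanish has no effect. ∎

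## 4. FINITE DIMENSIONAL SPACES WITH A STABILITY THRESHOLD

**Proposition 5.** *There is an absolute constant $C_1\ge1$ with the following property. For every integer $k\ge1$ and every $q\in(0,1/4]$ there is a finite dimensional normed space $X(k,q)$ such that*

1) *every selector satisfies $\omega_s(2q)\ge1/(72k)$;*

2) *for every $\eta\in(0,1]$, condition $\mathbf D(\eta,C_1\eta^{-p}q^{-p^2})$ holds;*

3) *if $\eta\in(0,1]$ and $k\ge C_1\eta^{-p}$, then $\mathbf D(\eta,C_1\eta^{-p})$ holds.*

What matters is that 3) does not involve $q$. The space consists of functions on a graph which is locally a planar tree, so that nearby vertices are cyclically ordered. To apply Proposition 4, the circle must be cut. If it is traversed $k$ times, the place of the cut matters little, and this gives 3). A counting argument over the whole graph gives 1).

*Proof.* Put

$$\kappa=k^{-1/p},\qquad\rho=1-q,\qquad A=1/q,\qquad d=\lceil A^2k^4\rceil,$$
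$$L=(d+1)^k,\qquad J=\lceil(2A)^p\rceil,\qquad N=L^J+2 .$$

Choose an integer $\ell\ge1$ with

$$N^2\rho^\ell(kN)^p\le\kappa. \tag{10}$$

*Step 1. The graph.* Finite 3-regular graphs of arbitrarily large girth exist [15]. Let $G_0$ be one of girth $g>3\ell+1$, and fix a vertex $v_0$. We use its homology cover modulo 2, as in [16].

A vertex of $G$ is a set $a$ of edges of $G_0$ whose vertices of odd degree form the set $\{v_0\}\triangle\{\pi(a)\}$, for some vertex $\pi(a)$. Its neighbours are the three sets $a\triangle\{e\}$ with $e$ incident to $\pi(a)$. Thus $G$ is a finite 3-regular cover of $G_0$, and its girth is at least $g$.

Let $h(a,a')$ be the number of edges in $a\triangle a'$. If $h(a,a')<g$, then $a\triangle a'$ contains no cycle. It is therefore a path from $\pi(a)$ to $\pi(a')$, possibly empty, and $h(a,a')$ equals the distance in $G$.

Call $S\subset G$ *small* if its $h$-diameter is at most $\ell$. A small set lies in a ball of radius $\ell$. This ball is a tree and contains the unique shortest paths between points of $S$.

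Attach a stub to every vertex of $G$, and fix a cyclic order of the stub and the three edges there. Draw the ball in the plane according to these orders, and walk round it. The order in which the stubs are met is a cyclic order on $S$. The orientation of three points depends only on the directions in which they lie from their median. Hence the order does not depend on the ball, and it is inherited by subsets. If $m,m'\in S$ are adjacent, then the points of $S$ nearer to $m$ form an arc, and so do those nearer to $m'$.

*Step 2. A norm for small supports.* Let $\mu\in\mathbb R^G$ be supported in a small set $S$. For $a\in S$, let $\mu^a$ list the values of $\mu$ on $S$ in cyclic order, starting at $a$ and going round $k$ times. Put $V(\mu)=\max_{a\in S}[\mu^a]$. This is a norm on $\mathbb R^S$, and its value does not depend on the choice of $S$. By (5),

$$|\mu(I)|\le V(\mu)\le k\|\mu\|_1\quad\text{for every arc }I\subset S,\text{ including }I=S. \tag{11}$$

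Given $a,a'\in S$, list $S$ from $a$, going round $k+1$ times. Place $\mu^a$ at the beginning of this list and $\mu^{a'}$ at the first occurrence of $a'$, padding both with zeros. Their difference consists of two copies, with opposite signs, of a block which occurs $k$ times disjointly in $\mu^a$. By (5),

$$[\mu^a-\mu^{a'}]\le2\kappa V(\mu). \tag{12}$$

Enumerate $G$. For $\mu\ne0$, let $a$ be the first point of its support. If $\mu$ and $\nu$ are supported in a common small set, put $b(\mu,\nu)=\beta(\mu^a,\nu^a)$. Put also $b(0,\nu)=0$. By the invariance in Proposition 4, $b$ does not depend on the small set.

On each small $S$, the function $b$ is a monotone form for $V$ with defect $C\kappa$. To see this, let $a,a'$ be the starting points assigned to $\mu,\nu$, with any point serving for a zero vector. By (12),

$$b(\mu,\mu-\nu)+b(\nu,\nu-\mu)\ge\beta(\mu^a,\mu^a-\nu^{a'})+\beta(\nu^{a'},\nu^{a'}-\mu^a)-C\kappa\big(V(\mu)^p+V(\nu)^p\big).$$

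The two terms with $\beta$ add up to at least $[\mu^a-\nu^{a'}]^p$. Again by (12),

$$[\mu^a-\nu^{a'}]\ge V(\mu-\nu)-4\kappa\big(V(\mu)+V(\nu)\big),$$

which proves the assertion.

When the support of $\mu$ is not small, set $V(\mu)=|\mu(G)|$. When the union of the supports of $\mu$ and $\nu$ is not small, set $b(\mu,\nu)=0$.

*Step 3. Supports with few points.* Let $\Theta$ contain each edge of $G_0$ independently with probability $q$. Partition $G$ into cells $\Gamma$ according to the value of $a\cap\Theta$. Two vertices $a,a'$ share a cell with probability $\rho^{h(a,a')}$. For $y,z\in\mathbb R^G$ put

$$|y|_0^p=\mathbf E_\Theta\sum_\Gamma|y(\Gamma)|^p,\qquad W(y)^p=\|y\|_p^p+\mathbf E_\Theta\sum_\Gamma V(y1_\Gamma)^p,$$

$$B(y,z)=2^{p-2}\sum_ay(a)^{p-1}z(a)+\mathbf E_\Theta\sum_\Gamma b(y1_\Gamma,z1_\Gamma).$$

The norm $|\cdot|_0$ is that of a subspace of $L_p$, so it has a monotone form with defect $0$. Also $|y|_0\le W(y)$.

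Let $S$ have at most $N$ points. Call $\Theta$ *good for $S$* if every $S\cap\Gamma$ is small. This fails with probability at most $N^2\rho^\ell$. Define $W_S$ and $B_S$ on $\mathbb R^S$ by restricting the expectations to good $\Theta$. By Step 2, $W_S$ is a norm, and $B_S$ is a monotone form for it with defect $C\kappa$.

For the remaining $\Theta$, use $V(\mu)\le k\|\mu\|_1$, $\|y\|_1\le N\|y\|_p$ and (10). We obtain, for $y,z\in\mathbb R^S$,

$$W_S(y)\le W(y)\le2W_S(y),\qquad|B(y,z)-B_S(y,z)|\le C\kappa\,W_S(y)^{p-1}W_S(z). \tag{13}$$

*Step 4. The space.* For $x\in\mathbb R^G$ and $0\le j\le J$ put

$$Q_j(x)=\inf\big\{W(y)^p+A^p|x-y|_0^p\ \big|\ \#\operatorname{supp}y\le L^j\big\},\qquad Q=\frac1J\sum_{j=0}^{J-1}Q_j .$$

Then $2^{1-p}|x|_0^p\le Q_j(x)\le A^p|x|_0^p$. In particular $Q_0\le JQ/2$, and therefore

$$Q\le\frac2J\sum_{j=0}^{J-1}Q_{j+1}. \tag{14}$$

Define

$$\|x\|^p=\inf\{\mathbf EQ(Z)\mid\mathbf EZ=x\}.$$

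This is the convex envelope of $Q$. It is even and $p$-homogeneous, so it defines a norm, and

$$|x|_0/2\le\|x\|\le A|x|_0. \tag{15}$$

Let $X(k,q)$ be $\mathbb R^G$ with this norm. For each $x$ and $j$, fix a vector $y_j(x)$ that attains the infimum $Q_j(x)$ within a factor 2.

We show that

$$\|x\|^p\le Q(x)\le C\|x\|^p. \tag{16}$$

Only the second inequality needs proof, and we use Maurey's sampling argument. Let $\mathbf EZ=x$, and let $\bar Z$ be the mean of $d$ independent copies $Z_i$ of $Z$. The Marcinkiewicz–Zygmund inequality, applied pointwise in $L_p$, gives

$$\mathbf E|\bar Z-x|_0^p\le Cd^{-p/2}\,\mathbf E|Z|_0^p. \tag{17}$$

For $j<J$, the vectors $y_j(Z_i)$ are supported in a common set of at most $L^{j+1}$ points. Use their mean as a competitor in $Q_{j+1}(x)$. By (13), (17) and $d\ge A^2$, we get $Q_{j+1}(x)\le C\,\mathbf EQ_j(Z)$. Now (14) proves (16).

*Step 5. Proof of 2) and 3).* Let $(Z,Z')$ be exchangeable. The monotone form of $|\cdot|_0$ gives

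$$\mathbf E|Z-Z'|_0^p\le C\,\mathbf E|Z|_0^{p-1}|\widehat Z|_0 .$$

By (15), $\mathbf E\|Z-Z'\|^p\le CA^p\,\mathbf E\|Z\|^{p-1}\|\widehat Z\|$. Young's inequality yields 2).

For 3), run the Markov chain with transition law $\mathbf P(Z'\in\cdot\mid Z)$ along the $d$-regular tree, starting from $Z_o=Z$ at a root $o$. By exchangeability, the law of the resulting field $(Z_v)$ is invariant under all automorphisms of the tree. Let $o'$ be a neighbour of $o$. Let $P$ be the operator of averaging over neighbours, and put

$$\Pi=\frac1n\sum_{t=0}^{n-1}P^t,\qquad1\le n\le k .$$

Given $Z_o$, the $d$ neighbouring values are independent. By (15), (17) and the choice of $d$,

$$\mathbf E\|(Z-PZ)_o\|^p\le C\,\mathbf E\|\widehat Z\|^p+Ck^{-2p}\,\mathbf E\|Z\|^p .$$

The operator $P$ does not increase the $p$th moments of invariant fields. Telescoping $Z-P^tZ$, we get

$$\mathbf E\|(Z-\Pi Z)_o\|^p\le Cn^p\,\mathbf E\|\widehat Z\|^p+C\kappa\,\mathbf E\|Z\|^p. \tag{18}$$

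Fix $j<J$. Write $Z_v=y_v+w_v$ with $y_v=y_j(Z_v)$. Put $Y=\Pi y$ and $\mathcal E=\mathbf EW(y_o)^p$. Let $S$ be the union of the supports of $y_v$ over all $v$ within distance $n$ of $o$. This random set has at most $L^{j+1}$ points. By convexity of $W_S$, every fixed convex combination $y'$ of these $y_v$ satisfies $\mathbf EW_S(y')^p\le\mathcal E$.

Use the monotonicity of $B_S$, and then replace $B_S$ by $B$ according to (13):

$$\mathbf EW_S(Y_o-Y_{o'})^p\le\mathbf EB(Y_o,Y_o-Y_{o'})+\mathbf EB(Y_{o'},Y_{o'}-Y_o)+C\kappa\mathcal E .$$

The function $B$ does not depend on $S$. By invariance, both expectations on the right therefore equal $\mathbf EB(Y_o,Y_o-Y_v)$, for any neighbour $v$ of $o$. Average over $v$, return to $B_S$ by (13), and use its linearity. Since $Y-PY=(y-P^ny)/n$,

$$\mathbf EW_S(Y_o-Y_{o'})^p\le\frac2n\,\mathbf EB_S\big(Y_o,(y-P^ny)_o\big)+C\kappa\mathcal E\le C(\kappa+1/n)\,\mathcal E .$$

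The same computation with the form of $|\cdot|_0$ gives

$$\mathbf E|(\Pi w)_o-(\Pi w)_{o'}|_0^p\le\frac Cn\,\mathbf E|w_o|_0^p .$$

Taking $Y_o-Y_{o'}$ as a competitor, we obtain

$$\mathbf EQ_{j+1}\big((\Pi Z)_o-(\Pi Z)_{o'}\big)\le C(\kappa+1/n)\,\mathbf EQ_j(Z).$$

Sum over $j$ and apply (14), (16) and (18). The result is

$$\mathbf E\|Z-Z'\|^p\le C(\kappa+1/n)\,\mathbf E\|Z\|^p+Cn^p\,\mathbf E\|\widehat Z\|^p .$$

With this constant $C\ge1$, take $n=\lceil2C/\eta\rceil$. If $k\ge(2C/\eta)^p$, then $n\le k$ and the first coefficient is at most $\eta$. This proves 3).

*Step 6. Proof of 1).* Let $\Gamma_m$ be the cell containing $m$. For adjacent $m,m'\in G$ put

$$\chi_m(x)=\sum_a\rho^{h(a,m)}x(a)=\mathbf E_\Theta\,x(\Gamma_m),\qquad\varphi_{mm'}=(\chi_m-\chi_{m'})/q .$$

Clearly $|\varphi_{mm'}(x)|\le2A|x|_0$.

Let $m\triangle m'=\{e\}$. Split $\Gamma_m$ into the parts $\Gamma^+$ and $\Gamma^-$ which are $h$-nearer to $m$ and to $m'$, respectively. Evaluation on the unit vectors $e_a$ shows that

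$$\varphi_{mm'}(y)=\rho^{-1}\,\mathbf E_\Theta\big[1_{e\notin\Theta}\,(y(\Gamma^+)-y(\Gamma^-))\big].$$

Suppose $\#\operatorname{supp}y\le L^J$, and put $S=\operatorname{supp}y\cup\{m,m'\}$. If $\Theta$ is good for $S$ and $e\notin\Theta$, the sets $S\cap\Gamma^\pm$ are arcs of $S\cap\Gamma_m$. By (11), such $\Theta$ contribute at most $2W(y)$ to the expectation. By (10), the other $\Theta$ contribute at most $W(y)$. Hence $|\varphi_{mm'}(y)|\le4W(y)$.

The two bounds give $|\varphi_{mm'}|^p\le6^pQ_j$ for all $j$. Since $|\varphi_{mm'}|^p$ is convex, it follows that

$$|\varphi_{mm'}(x)|\le6\|x\|. \tag{19}$$

Let $K_m$ be the set of probability vectors $x$ with $\chi_m(x)\ge1/2$. Since $\|e_a\|\le W(e_a)\le2k$, the polytopes $K_m/(2k)$ belong to $\mathcal K$. If $x\in K_m$ and $m'$ is adjacent to $m$, then $\chi_{m'}(x)\ge\rho/2$, so $\rho x+qe_{m'}\in K_{m'}$. Thus

$$H\big(K_m/(2k),K_{m'}/(2k)\big)\le2q .$$

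Put $\Psi_m=\sum_{m'}\varphi_{mm'}$, summing over the three neighbours of $m$, and let $h=h(a,m)$. If $h<g$, at most one neighbour of $m$ is nearer to $a$, so

$$\Psi_m(e_a)\ge2\rho^h-\rho^{h-1}\ge\tfrac23\rho^h .$$

If $h\ge g$, then $\Psi_m(e_a)\ge-4\rho^h\ge\frac23\rho^h-5\rho^g$. By (10), $5\rho^g\le1/12$. Therefore $\Psi_m\ge1/4$ on $K_m$.

For any choice of points $x_m\in K_m$, the antisymmetry of $\varphi_{mm'}$ gives

$$\frac{\#G}4\le\sum_m\Psi_m(x_m)=\sum_{\text{edges }mm'}\varphi_{mm'}(x_m-x_{m'}).$$

There are $\frac32\#G$ edges. By (19), one of them has $\|x_m-x_{m'}\|\ge1/36$. Division by $2k$ proves 1). ∎

**Remark 3.** The count in Step 6 is related to the failure of property A for graphs of large girth [17]. The covers of [16] nevertheless carry the random partitions needed in Step 3.

## 5. RATES OF STABILITY

**Theorem 1.** *Let $\psi$ be continuous and strictly increasing on $(0,1/2]$, with $\psi(0+)=0$. There is a separable reflexive Banach space such that*

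1) *it has a uniformly stable selector $s$, and hence a uniformly stable method for every tolerance $\alpha>0$;*

2) *there is $\delta_*>0$ such that every selector, and every method with any tolerance, has modulus at least $\psi(\delta)$ for $0<\delta\le\delta_*$;*

3) *if, in addition, $\psi(\delta)\le a\,\psi(\delta^2)$ for some constant $a$ and all $\delta\le1/2$, then $s$ can be chosen with $\omega_s(\delta)=O(\psi(\delta)^{1/100})$.*

*Proof.* For $k\ge k_0$, with $k_0$ large enough, define $\delta_k\le1/2$ by $\psi(\delta_k)=1/(72(k+1))$. Then $\delta_k$ decreases to zero. Let

$$X=\Big(\bigoplus_{k\ge k_0}X(k,\delta_k/2)\Big)_{\ell_p}.$$

This space is separable and reflexive.

A selector of $X$ restricts to a selector of each summand. For $k>k_0$ and $\delta_k\le\delta\le\delta_{k-1}$, Proposition 5 shows that its modulus at $\delta$ is at least

$$\frac1{72k}=\psi(\delta_{k-1})\ge\psi(\delta).$$

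With Remark 1 this proves 2).

Put $k_j=\max(k_0,\lceil C_12^{jp}\rceil)$, and take $\eta=2^{-j}$ in Proposition 5. Use its part 2) for $k<k_j$ and its part 3) for $k\ge k_j$. By Remark 2, $X$ satisfies $\mathbf D(2^{-j},M_j)$ with

$$M_j=C_12^{jp}(2/\delta_{k_j})^{p^2}.$$

The selector of Proposition 3 satisfies (3) for every $j$, so it is uniformly stable. This proves 1).

Assume the hypothesis of 3), and put $t_j=\log(1/\delta_{k_j})$. If $k'+1\ge a(k+1)$, then $\delta_{k'}\le\delta_k^2$. Since $k_j$ grows geometrically, $t_{j+i}\ge2t_j$ for some fixed $i$ and all $j$. It follows that

$$j+\log\prod_{r\le j}(C4^rM_r)=O(t_j).$$

So there is a constant $c$ for which (3) gives

$$\omega_s(\delta)\le41\cdot2^{-j/p}\qquad\text{when }\delta\le\delta_{k_j}^{\,c}.$$

For small $\delta$, choose $j$ with $\delta_{k_{j+1}}^{\,c}\le\delta\le\delta_{k_j}^{\,c}$. Applying the hypothesis on $\psi$ a fixed number of times, we get

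$$\psi(\delta)\ge c'\psi(\delta_{k_{j+1}})\ge c''2^{-jp}$$

with $c',c''>0$. Hence $\omega_s(\delta)=O(\psi(\delta)^{1/p^2})$, and $p^2=100$. ∎

**Corollary.** *There is a separable reflexive space in which, for every tolerance $\alpha>0$, some method satisfies*

$$\omega_R(\delta)=O\big((\log(1/\delta))^{-1/100}\big),$$

*while every method satisfies $\omega_R(\delta)\ge1/\log(1/\delta)$ for small $\delta$. This space has no Hölder stable method, and no stabilizer with the properties in Proposition 2.*

*Proof.* Take $\psi(\delta)=1/\log(1/\delta)$ and $a=2$, and use Remark 1 and Proposition 2. ∎

Stability up to one small accuracy also does not imply stability up to every accuracy.

**Theorem 2.** *For every $\varepsilon>0$ there is a separable reflexive Banach space in which*

$$0<\inf_s\ \lim_{\delta\to0}\omega_s(\delta)<\varepsilon,$$

*the infimum being taken over all selectors.*

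*Proof.* Choose $\eta\le1$ with $10\eta^{1/p}<\varepsilon$, and an integer $k\ge C_1\eta^{-p}$. Let $X$ be the $\ell_p$-sum of the spaces $X(k,4^{-i})$, $i\ge1$. It satisfies $\mathbf D(\eta,C_1\eta^{-p})$, so part 1) of Proposition 3 gives the upper bound. By part 1) of Proposition 5, every selector has $\omega_s(\delta)\ge1/(72k)$ for all $\delta>0$. ∎

We now relate these theorems to previous work. The conclusions of [1] hold in every reflexive space and allow Mosco perturbations, but they concern values and weak limit points. Here the perturbations are measured in the Hausdorff distance, and the estimates are in norm and uniform over the class of problems.

The results of [4–6] tie uniformly convex functionals to superreflexivity, and hence to power estimates. Another known sufficient condition for a uniformly stable selector is uniform normal structure, due to Skaletskii (see [7, 8]). We know of no earlier space having a uniformly stable selector and no Hölder one. Theorem 1 shows more: no scale of rates, however slow, can play for general methods the part that the powers play in Pisier's theorem. Indeed, any sequence of rates tending to zero is eventually dominated by a single $\psi$.

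It was recently shown that nontrivial Markov type forces superreflexivity [18]. Condition $\mathbf D$ behaves differently. Its right side contains $\|Z\|$, so it is not invariant under translations, and the space of the Corollary satisfies it for every $\eta$ without being superreflexive.

The spaces above are built for the purpose, and the lower bounds use the requirement that the point returned be admissible. The exponent $1/100$ has not been optimized. We do not know whether every sufficiently slow rate is the exact order of stability in some space.
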